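\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CA}{\mathcal A}
\newcommand{\CH}{\mathcal H}
\newcommand{\CK}{\mathcal K}
\newcommand{\CV}{\mathcal V}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\relu}[1]{\left(#1\right)_+}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Deep networks adapt to local invariance without a latent manifold}
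\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $\alpha$-H\"older functions on $\R^D$ that are constant on some flat disc of codimension $d$ and fixed radius around each point of the approximation domain. The discs may depend on the point in an arbitrary way, so there is no manifold, feature map or composition for a network to imitate. We prove that deep ReLU networks nevertheless reach uniform accuracy $\eps$ with $\tilde{\mathcal O}(\kappa D\eps^{-6d/\alpha})$ parameters, where $\kappa$ is a covering number of the domain at the fixed scale of the discs. The exponent is optimal up to its constant. For networks with one hidden layer the optimal exponent in the Lipschitz case is of order $d^2$ instead of $d$. We also construct one network that recovers all such targets in polynomial time from $\mathcal O(\eps^{-2d/\alpha})$ fixed point queries, without being told the discs or the points where they exist, and this number of queries is optimal. Both deep constructions use a pooling operation based on the homology of projective space.
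\end{abstract}

\section{Introduction}

Deep networks are routinely fitted to inputs with thousands of coordinates, although approximating a generic H\"older function on $[0,1]^D$ takes a number of parameters that is exponential in $D$ \cite{Y17,Y18}. Much of the approximation theory of networks tries to name the property of realistic targets that accounts for this difference.

One answer is that the domain is small. On a manifold, or a set of covering dimension $d$, the exponent $D$ can be replaced by $d$ \cite{SCC,NI}. A second answer is that the target is composed of functions of few variables \cite{PM,SH}. The two can be combined \cite{NL}. Related results cover targets that depend on few coordinates on each of finitely many polytopes \cite{KKL}, and targets that are invariant under a group \cite{SHL}.

Cloninger and Klock \cite{CK} studied $f=g\circ\pi_{\mathcal M}$, where $\pi_{\mathcal M}$ is the projection onto a $d$-dimensional manifold of positive reach and the domain is a full-dimensional tube. They showed that $\tilde{\mathcal O}(D\eps^{-d/\alpha})$ parameters suffice for accuracy $\eps$. The model has since been studied for transformers \cite{SHLCL} and with an unknown manifold \cite{WM1,WM2,KHTM,SK}.

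Cloninger and Klock read their theorem as evidence for a broader principle: what makes a target easy for a network is its local invariance, here the fact that $f$ is constant on the normal discs of $\mathcal M$. Their proof uses much more, because it places one subnetwork at each point of a fine net of $\mathcal M$. We ask whether the invariance alone yields small networks.

\subsection{Drawbacks of tying invariance to a feature map}
\label{sec:drawbacks}

\paragraph{Nuisance directions}
Prior knowledge about a task often consists of directions, attached to each input, along which the label does not change \cite{Simard}. Nothing forces these subspaces to vary continuously, or to be the normal spaces of a manifold. The corresponding discs may even cross.

\paragraph{Sparse activation}
Let $f(x)=g(\relu{Wx+b})$, where $W$ has rows of unit length. Suppose that at each data point at most $d$ entries of $Wx+b$ exceed $-1$. Then $f$ is constant on the unit disc orthogonal to the corresponding rows. The number of rows and of active sets can be arbitrarily large, so copying the composition gives no bound on the network size.

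\paragraph{Sums of local bumps are too large}
Write $x=(x_1,\dots,x_d)$ with $x_i\in\R^d$, and let $f(x)=\eps\wedge\min_i\relu{\N{x_i}_2-1}$. Where $f=0$, the value is preserved by fixing one block. Where $f=\eps$, it is preserved by moving each $x_i$ orthogonally to itself. Both conditions have codimension $d$. A convex set on which $f>0$ cannot contain two points of $\{\N{x_i}_2=1+\eps\text{ for all }i\}$ that are $4\sqrt\eps$ apart in some block. Covering this product of spheres thus takes at least of order $\eps^{-d(d-1)/2}$ such sets. A partition of unity as in \cite{CK}, with convex supports on which $f$ is nearly constant, cannot give an exponent that is linear in $d$.

\subsection{Contribution}

We assume only that each point of the approximation domain is the center of a flat disc of codimension $d$ on which $f$ is constant. To our knowledge, no bound on the network size with an exponent independent of $D$ has been published for this class.

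\paragraph{Approximation by deep networks}
Theorem \ref{thm:deep} gives accuracy $\eps$ with $\tilde{\mathcal O}(\kappa D\eps^{-6d/\alpha})$ parameters, where $\kappa$ does not depend on $\eps$. The principle suggested in \cite{CK} is therefore true, up to a constant factor in the exponent and with the same linear factor $D$. The depth can be made polylogarithmic at the price of a larger constant.

\paragraph{Recovery from point queries}
Theorem \ref{thm:universal} gives one explicit network that receives $x$ and the values of $f$ at $\mathcal O(\eps^{-2d/\alpha})$ fixed points. For every H\"older function, it returns $f(x)$ up to $\eps$ at every point where a disc of invariance happens to exist. Earlier query algorithms for ridge and sleeve functions \cite{FSV,Bei} work by locating a hidden subspace or curve. Ours never estimates a direction.

\paragraph{The role of depth}
Theorem \ref{thm:shallow} shows that the optimal exponent for one hidden layer is of order $d^2$. The lower bound allows arbitrary weights and continuous activations.

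\medskip
Several ideas are borrowed. A disc of invariance is a continuous analogue of a parity certificate of a Boolean function, and our shallow upper bound adapts the classical proof that decision tree depth is at most quadratic in certificate size \cite{BdW,ZS}. Repairing a mostly correct function by random evaluations is self-correction in the sense of \cite{BLR}. Moving a table of values towards the input one coordinate at a time was used for Boolean functions of low sensitivity in \cite{GNSTW}. Our pooling value is a discrete Lusternik--Schnirelmann minimax value \cite{LS}. Voting over shifted grids follows \cite{LSYZ}, and the shallow lower bound is in the spirit of \cite{KLM,ES}.

\subsection{Organization of the paper}
Sections \ref{sec:deep}--\ref{sec:shallow} state the main results, and Section \ref{sec:stat} applies them to regression. Section \ref{sec:prep} builds the pooling operation. The proofs are in Sections \ref{sec:proofdeep}--\ref{sec:proofshallow}, and Section \ref{sec:concl} lists open questions. The Appendix shows that flatness of the discs is needed.

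\subsection{Notation}
We write $\relu t=\max\{0,t\}$, $a\wedge b=\min\{a,b\}$, and $\im A$ for the column space of $A$. For matrices, $\N\cdot_2$ is the spectral norm. The letter $C$ and the symbol $\lesssim$ stand for universal constants unless we say otherwise. In $\mathcal O$ and $\tilde{\mathcal O}$ the parameters that are not displayed are held fixed, and $\tilde{\mathcal O}$ also hides logarithms.

\begin{definition}
A ReLU network $\Phi$ is a composition of $L(\Phi)$ affine maps, with $\relu\cdot$ applied coordinatewise between consecutive ones. The number of nonzero coefficients of these maps is $P(\Phi)$.
\end{definition}

\section{Main result: approximation by deep networks}
\label{sec:deep}

Fix $1\le d\le D$, $\alpha\in(0,1]$ and $\Lambda\ge1$. Let $\CH$ be the set of all $f:\R^D\to[0,1]$ with $|f(x)-f(y)|\le\Lambda\N{x-y}_2^\alpha$. A function with these properties on a subset of $\R^D$ always extends to a member of $\CH$.

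\begin{definition}
The invariance defect of $f\in\CH$ at $x$ is
\[
\omega_f(x):=\min_{A}\ \max\big\{|f(x+v)-f(x)|:\ A^\top v=0,\ \N v_2\le1\big\},
\]
where $A$ ranges over the $D\times d$ matrices with orthonormal columns. We call $f$ locally invariant on $\CA\subset\R^D$ if $\omega_f=0$ on $\CA$.
\end{definition}

The minimum exists by compactness, and we denote any minimizer by $A_x$. No regularity of $x\mapsto A_x$ is assumed. Splitting $y-x$ along $\im A_x$ and its orthogonal complement gives
\begin{equation}\label{eq:basic}
|f(y)-f(x)|\le\omega_f(x)+\Lambda\N{A_x^\top(y-x)}_2^\alpha\qquad\text{whenever }\N{y-x}_2\le1 .
\end{equation}
The radius $1$ only fixes the unit of length. For instance, if the tube in \cite{CK} has relative width $q<1$ and the manifold has reach $\tau$, then $g\circ\pi_{\mathcal M}$ is locally invariant once lengths are measured in units of $(1-q)\tau/2$.

\begin{theorem}\label{thm:deep}
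Let $f\in\CH$, let $\CA\subset\R^D$ be covered by $\kappa$ Euclidean balls of radius $1/32$, and let $\eps\in(0,1/2]$. There is a ReLU network $\Phi$ with
\[
P(\Phi)\le\kappa D\Big(\frac{Cd}{\eps}\Big)^{6d}\log^2(1/\eps),\qquad
L(\Phi)\le\Big(\frac{Cd}{\eps}\Big)^{2d}\log(1/\eps)+C\log\kappa,
\]
such that
\[
\sup_{x\in\CA}|f(x)-\Phi(x)|\le5\Lambda\eps^\alpha+2\sup_{x\in\CA}\omega_f(x).
\]
Alternatively, the same accuracy is achieved with $P(\Phi)\le\kappa D(d/\eps)^{Cd}$ and $L(\Phi)\lesssim d^2\log^3(d/\eps)+\log\kappa$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofdeep}.
\end{proof}

Every H\"older function of $d$ coordinates is locally invariant. For these, accuracy $\eps^\alpha$ needs at least of order $\eps^{-d/2}$ parameters at any depth \cite{Y17,Y18}. The optimal exponent is thus of order $d$. We do not determine its constant, and for targets of the special form $g\circ\pi_{\mathcal M}$ the bound in \cite{CK} is smaller.

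\begin{remark}\label{rem:needed}
1. A covering number at the scale of the discs cannot be avoided. If the points of $\CA$ are at mutual distance at least $3$, every map $\CA\to[0,1]$ extends to a $1$-Lipschitz function that is locally invariant on $\CA$. For large domains, $\kappa$ can be exponential in $D$. If $\CA$ lies within distance $1/64$ of a manifold, $\kappa$ is at most the covering number of the manifold at scale $1/64$.

\noindent
2. The discs have to be flat. If spheres of any fixed large radius are admitted in their place, the exponent grows linearly with $D$, already for $d=1$. This is shown in the Appendix.
\end{remark}

\section{Main result: recovery from point queries}
\label{sec:universal}

The network in Theorem \ref{thm:deep} is built from the matrices $A_x$, as the one in \cite{CK} is built from tangent spaces. The next construction needs no such knowledge.

\begin{theorem}\label{thm:universal}
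Let $D\ge2d$.

\noindent
1) Let $\CA\subset\R^D$ be covered by $\kappa'$ axis-parallel cubes of side $1/(8D)$, let $\eps\in(0,1/2]$, and put $M=\lceil4dD/\eps\rceil$. There are points $y_1,\dots,y_n$ and a ReLU network $\Theta:\R^D\times\R^n\to\R$ with
\[
n\le\kappa'\Big(\frac{CD^3}{\eps}\Big)^{2d},\qquad P(\Theta)\le\kappa'\Big(\frac{CD^3}{\eps}\Big)^{8d}\log(1/\eps),
\]
such that for all $f\in\CH$, $\theta\in\{0,\dots,M\}^n$ and $x\in\CA$,
\begin{equation}\label{eq:oracle}
|f(x)-\Theta(x,\theta)|\le\omega_f(x)+\Lambda\eps^\alpha+\max_{i}|f(y_i)-\theta_i/M| .
\end{equation}
Given the cubes, the points and the network can be computed in time polynomial in the bound on $P(\Theta)$.

\noindent
2) For any points $y_1,\dots,y_n\in\R^D$ and any map $\mathcal R:\R^D\times\R^n\to\R$, there are $f\in\CH$ and $x\in[0,1]^D$ with $\omega_f(x)=0$ and
\[
|f(x)-\mathcal R(x,f(y_1),\dots,f(y_n))|\ge\tfrac18\,n^{-\alpha/(2d)} .
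\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proofuniversal}.
\end{proof}

With $\theta_i=\lfloor Mf(y_i)\rfloor$ the error is at most $\omega_f(x)+2\Lambda\eps^\alpha$. The guarantee is pointwise: one disc through $x$ suffices, even if $f$ has no structure anywhere else. Part 2) shows that the exponent $2d$ is optimal for this guarantee when the queries are fixed in advance. Compared with Theorem \ref{thm:deep}, we pay a factor $D^{\mathcal O(d)}$ and cover the domain at a finer scale, which is still independent of $\eps$.

\section{Main result: shallow networks}
\label{sec:shallow}

For simplicity we take $\alpha=\Lambda=1$ in this section.

\begin{theorem}\label{thm:shallow}
There are constants $c_D,C_D>0$ such that the following holds for $\eps\in(0,c_D)$.

\noindent
1) If $f\in\CH$ is locally invariant on $\CA\subset[0,1]^D$, then a ReLU network with one hidden layer of at most $C_D\eps^{-32d^2}$ neurons approximates $f$ uniformly on $\CA$ to accuracy $\eps$.

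\noindent
2) Let $d\ge3$ and $D\ge d^2$. There is $f\in\CH$, constant on an entire affine subspace of codimension $d$ through every point of $\R^D$, with the following property. If $g_1,\dots,g_m:\R\to\R$ are continuous and $\sum_{l=1}^m g_l(\langle w_l,x\rangle)$ approximates $f$ uniformly on $[0,1]^D$ to accuracy $\eps$, then
\[
m\ge c_D\,\eps^{-(d^2-8)/16}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proofshallow}.
\end{proof}

Local invariance thus removes $D$ from the exponent even for shallow networks. Depth lowers the exponent further, from order $d^2$ to order $d$.

\section{Implications for nonparametric estimation}
\label{sec:stat}

Consider first $N$ independent copies of $(X,Y)$, with $X\in\CA$, $|Y|\le2$, and a regression function $f\in\CH$ that is locally invariant on $\CA$. The architecture in Theorem \ref{thm:deep} depends only on $\kappa,D,d,\eps$. If it has $P$ parameters and $L$ layers, its pseudo-dimension is $V\lesssim PL\log P$ \cite{BHLM}. The truncated least squares estimator $\hat\Phi$ over this architecture has risk at most a constant times the squared approximation error plus $V\log(N)/N$ \cite[Theorem 11.5]{GKKW}. Balancing $\eps^{2\alpha}$ against $\kappa D\eps^{-8d}/N$ gives
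\[
\mathbb E\big(\hat\Phi(X)-f(X)\big)^2\in\tilde{\mathcal O}\Big((\kappa D/N)^{\frac{\alpha}{\alpha+4d}}\Big)
\]
for every distribution of $X$ on $\CA$. We claim neither that this exponent is optimal nor that $\hat\Phi$ can be computed efficiently.

If the design can be chosen, no optimization is needed. Observe $f$ with independent standard Gaussian noise $\lceil2\eps^{-2\alpha}\log(2n/\delta)\rceil$ times at each point $y_i$ of Theorem \ref{thm:universal}. Let $\theta_i/M$ be the average of these observations, clipped to $[0,1]$ and rounded. By a union bound and \eqref{eq:oracle}, with probability at least $1-\delta$,
\[
|f(x)-\Theta(x,\theta)|\le\omega_f(x)+3\Lambda\eps^\alpha\qquad\text{for all }x\in\CA .
\]
In terms of the total number $N$ of observations, the last term is $\tilde{\mathcal O}(N^{-\alpha/(2\alpha+2d)})$, and a prediction costs $\tilde{\mathcal O}(N^4)$ operations. This applies to $g\circ\pi_{\mathcal M}$ with an unknown manifold and any scalar H\"older link $g$. The efficient estimator of \cite{WM2} treats random designs and attains the $d$-dimensional rate, but it needs a vector-valued link whose differential has rank $d$ outside a finite set.

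\section{Preparatory material: pooling over projective space}
\label{sec:prep}

When networks are chained or run in parallel, their parameter counts add up to a universal factor. Carrying a number through a layer as $\relu t-\relu{-t}$ costs a bounded number of parameters. We use these rules freely, together with four small devices.

\begin{lemma}\label{lem:tools}
Let $M\in\mathbb N$ and $c(t)=\relu t-\relu{t-1}$.

\noindent
1) The maximum of $k\ge2$ numbers is a network with $P\lesssim k$ and $L\lesssim\log k$.

\noindent
2) Let $\beta>0$. The function $\st_\beta(t):=\sum_{k=1}^Mc((t-k)/\beta)$ equals $\lfloor t\rfloor$ if $t\in[0,M+1)$ and $\dist(t,\Z)\ge\beta$.

\noindent
3) For odd $T$, the function
\[
\vote(m_1,\dots,m_T):=\sum_{k=0}^{M-1}c\Big(\sum_{l=1}^Tc(m_l-k)-\frac{T-1}2\Big)
\]
takes values in $[0,M]$. If more than half of the $m_l$ lie in $[a,b]$, for integers $0\le a\le b\le M$, then so does the vote.

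\noindent
4) Let $\phi_j\in[0,1]$ and $\Delta_j\ge0$ be finitely many numbers with $\min_j\Delta_j=0$, and let $a\ge0$. If $|\phi_j-a|\le e$ whenever $\Delta_j<1$, then $|\max_j(\phi_j-\Delta_j)-a|\le e$.
\end{lemma}
\begin{proof}
For 1) use $\max\{a,b\}=a+\relu{b-a}$ along a binary tree. Part 2) is immediate. In 3) the $k$-th summand equals $1$ for $k<a$ and $0$ for $k\ge b$. In 4) an index with $\Delta_j=0$ gives the lower bound, and indices with $\Delta_j\ge1$ contribute at most $0$.
\end{proof}

We now turn to the main tool. Suppose that a function of the lines through the origin of $\R^{2d+1}$ is nearly constant on the lines in an unknown subspace of dimension $d+1$. Any two such subspaces share a line, so the constant is essentially unique. Searching for the subspace at resolution $1/M$ would mean testing about $M^{d(d+1)}$ candidates. We find the constant without finding the subspace.

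Subdivide the boundary of $[-M,M]^{2d+1}$ into unit cubes and their faces, and identify antipodal points. This gives a cell complex $\CK$ whose underlying space is $\RP^{2d}$. Its number of cells is at most
\begin{equation}\label{eq:s}
(2d+1)(4M+1)^{2d}\le s:=(10M)^{2d}.
\end{equation}
Let $\CV\subset\Z^{2d+1}$ contain one representative of each vertex, so that $\N v_\infty=M$ on $\CV$. For a subspace $W\subset\R^{2d+1}$, let $\mathbb PW\subset\RP^{2d}$ be the set of its lines, and let $\CV(W)$ consist of the vertices of all closed cells that meet $\mathbb PW$. Then
\begin{equation}\label{eq:near}
\text{for each }v\in\CV(W)\text{ there is }w\in W\text{ with }\N{v-w}_\infty\le1 .
\end{equation}

\begin{definition}
For $h:\CV\to\R$, let $\CK_t$ be the union of the closed cells all of whose vertices satisfy $h\le t$. The projective median of $h$ is
\[
\med(h):=\min\big\{t:\ H_d(\CK_t;\F_2)\to H_d(\RP^{2d};\F_2)\text{ is nonzero}\big\}.
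\]
\end{definition}

\begin{proposition}\label{prop:med}
1) For every $h$ and every subspace $W$ of dimension $d+1$,
\[
\min_{v\in\CV(W)}h(v)\le\med(h)\le\max_{v\in\CV(W)}h(v).
\]
2) There is a ReLU network with $P\lesssim s^3\log(2M)$ and $L\lesssim s\log(2M)$ that returns $\med(h)$ for all $h\in\{0,\dots,M\}^{\CV}$. There is another with $P\le s^C$ and $L\lesssim\log^2(s)\log(2M)$.
\end{proposition}
\begin{proof}
1) Recall that $H_d(\RP^{2d};\F_2)\cong\F_2$ is generated by any linearly embedded $\RP^d$ \cite{Hat}. If $t\ge\max_{\CV(W)}h$, then $\CK_t\supset\mathbb PW\cong\RP^d$, so the map is nonzero. If $t<\min_{\CV(W)}h$, then $\CK_t$ lies in the complement of $\mathbb PW$. Shrinking the $W$-component to zero deforms this complement onto $\mathbb PW^\perp\cong\RP^{d-1}$, whose $d$-th homology vanishes. Hence the map is zero.

2) Let $\chi(t)\in\{0,1\}$ indicate that the map is nonzero. It is nondecreasing in $t$. Start from $t=0$ and update $t\leftarrow t+2^j(1-\chi(t+2^j-1))$ for $j=\lfloor\log_2M\rfloor,\dots,0$. This binary search ends at $\med(h)$, so it suffices to compute $\chi$ at integers.

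Let $\partial$ be the boundary matrix of $\CK$ over $\F_2$, with one column for each $d$-cell. Let the row vector $\nu$ be a fixed cocycle representing the nonzero class in $H^d(\RP^{2d};\F_2)$. Then $\chi(t)=1$ if and only if some chain $z$ supported in $\CK_t$ has $\partial z=0$ and $\nu z=1$. Equivalently, after the columns outside $\CK_t$ are set to zero, appending $\nu$ to $\partial$ raises the rank. The indicator that a cell lies in $\CK_t$ is $(1-\sum_v\relu{h(v)-t})_+$, where $v$ runs over its vertices. Thus $\chi(t)$ is the difference of the ranks of two $0/1$ matrices of size at most $s\times s$, whose entries are computed with $\lesssim s^2$ parameters.

To compute the rank of $(a_{ik})$ over $\F_2$, treat the columns $j$ in turn and set
\[
\pi_i=\Big(a_{ij}-\sum_{i'<i}a_{i'j}\Big)_+,\qquad
p_k=\sum_i\relu{\pi_i+a_{ik}-1},\qquad
a_{ik}\leftarrow\big|a_{ik}-\relu{a_{ij}+p_k-1}\big| .
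\]
Here $\pi$ marks the first row with a $1$ in column $j$, and $p$ is that row. The update adds $p$ modulo $2$ to every row with a $1$ in column $j$, including itself. This clears the column and lowers the rank by exactly $\sum_i\pi_i$. The matrix ends at zero, so the rank is the sum of these decrements. Each of the at most $s$ rounds takes boundedly many layers and $\lesssim s^2$ parameters.

For the second network, use the theorem that rank over $\F_2$ has Boolean circuits of size $s^{C}$ and depth $\lesssim\log^2s$ \cite{Mul}. Gates are simulated by $1-a$ and $\relu{a+b-1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:deep}}
\label{sec:proofdeep}

\subsection{Proof sketch and comparison with the manifold case}

In \cite{CK}, thin neighborhoods of about $\eps^{-d}$ normal discs cover the domain, and the network returns the value stored at a disc near the input. The last example in Section \ref{sec:drawbacks} shows that $\eps^{-\mathcal O(d)}$ such neighborhoods need not cover the domain in our setting.

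We ask for less. A greedy choice of $\eps^{-\mathcal O(d)}$ slabs covers almost all of the slab around \emph{every} disc, in the sense of a Gaussian measure. This gives a pilot network $u$ that is close to $f(x)$ on most of the slab through $x$, though possibly not at $x$. We then evaluate $u$ at points around $x$ in a random subspace of dimension $2d+1$. That subspace contains $d+1$ directions of invariance, so the projective median of the values is close to $f(x)$. A vote over independent repetitions makes this true for all $x$ at once. Each Gaussian estimate is independent of $D$, which enters only through the first layer and the number of repetitions.

\subsection{Proof details}

Put $M=\lceil10^4d/\eps\rceil$, take $s$ from \eqref{eq:s}, and let
\[
\sigma^2=\frac1{80\log s},\qquad\gamma=\mathcal N(0,\sigma^2I_D),\qquad e_0=3\Lambda\eps^\alpha+2\sup_{\CA}\omega_f .
\]
We first treat $\CA_0=\{x\in\CA:\N x_2^2\le2^{-9}\}$. For $x\in\CA_0$ define the unbounded slab
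\[
S_x(t)=\{y\in\R^D:\N{A_x^\top(y-x)}_1\le t\}.
\]

\begin{lemma}\label{lem:pilot}
There is $\CZ\subset\CA_0$ with $|\CZ|\le s^2$ such that the function
\[
u(y)=\max\Big\{0,\ \max_{z\in\CZ}\Big[f(z)-\relu{\eps^{-1}\N{A_z^\top(y-z)}_1-1}\Big]\Big\}
\]
has the following property. For every $x\in\CA_0$, the set $B_x=\{y\in S_x(\eps):|u(y)-f(x)|>e_0\}$ satisfies $\gamma(B_x)\le2s^{-2}$.
\end{lemma}
\begin{proof}
Start with $\CZ=\emptyset$. As long as some $x\in\CA_0$ has
\[
\gamma\Big(S_x(\eps)\setminus\bigcup_{z\in\CZ}S_z(\eps)\Big)>s^{-2},
\]
add it to $\CZ$. This stops after at most $s^2$ steps because $\gamma$ has mass one.

Fix $x\in\CA_0$, and call $z\in\CZ$ conflicting if $|f(z)-f(x)|>e_0$. For such $z$, let $Q$ be the orthoprojector onto $\im A_x+\im A_z$. If $y$ lies in $S_x(\eps)\cap S_z(2\eps)$, so does $Qy$. If moreover $\N{Qy}_2\le1/2$, then $Qy$ is within distance $1$ of both $x$ and $z$, and \eqref{eq:basic} gives $|f(x)-f(z)|\le e_0$, a contradiction. Since $Q$ has rank at most $2d$,
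\[
\gamma\big(S_x(\eps)\cap S_z(2\eps)\big)\le e^{-1/(16\sigma^2)}\int e^{\N{Qy}_2^2/(4\sigma^2)}d\gamma(y)\le2^ds^{-5}\le s^{-4}.
\]
Outside a set of measure $s^{-2}+s^2s^{-4}$, a point $y\in S_x(\eps)$ therefore lies in some $S_z(\eps)$ with $z\in\CZ$, and in no $S_z(2\eps)$ with $z$ conflicting. For such $y$, a covering slab gives $u(y)\ge f(x)-e_0$. The terms of $u$ with $y\notin S_z(2\eps)$ are negative, and the others are at most $f(x)+e_0$.
\end{proof}

Next we correct the pilot. Let $G\in\R^{D\times(2d+1)}$ have independent $\mathcal N(0,\sigma^2)$ entries, and let $\tau$ be independent of $G$ and uniform on $[0,1)$. Put $\beta=1/(80s)$ and $\bar v=v/\N v_2$. Define $\Psi_{G,\tau}(x)$ by applying a network of Proposition \ref{prop:med} to the numbers
\[
\st_\beta\big(Mu(x+G\bar v)+\tau\big),\qquad v\in\CV .
\]

\begin{lemma}\label{lem:probe}
Fix $x\in\CA_0$. With probability at least $3/4$, the function $\Psi_{G,\tau}$ is constant on the ball of radius $\beta/M^2$ around $x$, and its value there is an integer $m\in[0,M]$ with $|m/M-f(x)|\le e_0+1/M$.
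\end{lemma}
\begin{proof}
We show that each of the following events fails with probability at most $1/20$.

(a) \emph{No point $x+G\bar v$ lies in $B_x$.} Each of these points has law $\mathcal N(x,\sigma^2I_D)$. The density of this law with respect to $\gamma$ has $L^3(\gamma)$-norm $e^{\N x_2^2/\sigma^2}\le s^{1/6}$. By H\"older's inequality and a union bound, the failure probability is at most $s\,(2s^{-2})^{2/3}s^{1/6}\le2s^{-1/6}\le1/20$.

(b) \emph{$\N{A_x^\top G}_2\le5$.} The matrix $A_x^\top G$ has independent $\mathcal N(0,\sigma^2)$ entries. Its expected norm is at most $\sigma(\sqrt d+\sqrt{2d+1})$ \cite[Theorem 7.3.1]{Ver}, which is at most $1/4$ because $\log s\ge2d$. Apply Markov's inequality.

(c) \emph{All numbers $Mu(x+G\bar v)+\tau$ have distance at least $2\beta$ from $\Z$.} Conditionally on $G$, this fails with probability at most $4\beta s=1/20$.

Assume all three. The function $u$ takes values in $[0,1]$ and has Lipschitz constant at most $\sqrt d/\eps\le M$. By (c), throughout the stated ball the inputs of the median network are the integers $h(v)=\lfloor Mu(x+G\bar v)+\tau\rfloor$. Choose a subspace $W\subset\ker(A_x^\top G)$ of dimension $d+1$. For $v\in\CV(W)$ and $w$ as in \eqref{eq:near}, event (b) gives
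\[
\N{A_x^\top G\bar v}_1=\frac{\N{A_x^\top G(v-w)}_1}{\N v_2}\le\frac{5\sqrt{d(2d+1)}}{M}\le\eps .
\]
So $x+G\bar v\in S_x(\eps)\setminus B_x$ by (a), and $|h(v)/M-f(x)|\le e_0+1/M$ on $\CV(W)$. Proposition \ref{prop:med} transfers this bound to $m=\med(h)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:deep}}
Take a $\beta/M^2$-net of $\CA_0$ contained in $\CA_0$ with at most $(M^2/\beta)^D\le s^{2D}$ points. Let $T$ be the least odd integer above $16D\log s$, and draw independent pairs $(G_l,\tau_l)$ for $l\le T$. By Hoeffding's inequality, at a given net point the event of Lemma \ref{lem:probe} fails for at least half of the pairs with probability at most $e^{-T/8}<s^{-2D}$. We can thus fix the pairs so that a majority succeeds at every net point. By Lemma \ref{lem:tools} and H\"older continuity,
\[
\Phi_0:=M^{-1}\vote(\Psi_{G_1,\tau_1},\dots,\Psi_{G_T,\tau_T})
\]
takes values in $[0,1]$ and satisfies, on $\CA_0$,
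\[
|\Phi_0-f|\le e_0+M^{-1}+\Lambda(\beta/M^2)^\alpha\le e_0+2\Lambda\eps^\alpha .
\]

We count parameters. The vectors $A_z^\top x$ are computed once, with $\lesssim Dds^2$ parameters. The shifts $G_l\bar v$ then enter only as biases, so each of the at most $Ts$ evaluations of $u$ costs $\lesssim ds^2$ parameters and $\lesssim\log s$ layers. Rounding and voting cost $\lesssim TsM$, and the medians cost $\lesssim Ts^3\log M$. Hence
\[
P(\Phi_0)\lesssim Ds^3\log^2s,\qquad L(\Phi_0)\lesssim s\log M .
\]
If $u$ is padded with zero terms to length $s^2$, the architecture does not depend on $f$.

Finally, let $c_1,\dots,c_\kappa$ be the centers of the covering balls, and let $\Phi_j$ be the above network with $c_j$ as the origin. Put
\[
\Delta_j(x)=2^{10}\Big(\N{x-c_j}_2^2-\min_i\N{x-c_i}_2^2\Big),\qquad\Phi=\max_j(\Phi_j-\Delta_j).
\]
If $x\in\CA$ and $\Delta_j(x)<1$, then $\N{x-c_j}_2^2<2^{-9}$. So part 4) of Lemma \ref{lem:tools} gives the error bound. The terms $\N x_2^2$ cancel in $\Delta_j$, which is therefore an affine function plus a maximum of $\kappa$ affine functions common to all $j$. We compute this maximum first, with $\lesssim\kappa D$ parameters and $\lesssim\log(2\kappa)$ layers. Inserting $s\le(Cd/\eps)^{2d}$ gives the stated size. The second network of Proposition \ref{prop:med} gives the alternative bounds. \qed

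\section{Proof of Theorem \ref{thm:universal}}
\label{sec:proofuniversal}

We query $f$ on the $2d$-dimensional faces of a simplex. Inside a face of dimension $2d+1$, the projective median turns boundary values into an interior value. Slicing the simplex along the coordinates of the input, one after another, keeps the number of stored values from growing.

Let $\Sigma=\{y\in\Z_{\ge0}^{D+1}:\sum_jy_j=M\}$. For $z\in\Sigma$ and $0\le i\le D-2d$, define
\[
\Sigma_i=\big\{y\in\Sigma:\ y_j=z_j\text{ for }j\le i,\text{ and at most }2d+1\text{ of }y_{i+1},\dots,y_{D+1}\text{ are nonzero}\big\}.
\]
The set $\Sigma_0$ does not depend on $z$, and $z\in\Sigma_{D-2d}$. Put $n_0=\binom{D+1}{2d+1}(M+1)^{2d}$, and take $s$ from \eqref{eq:s}.

\begin{lemma}\label{lem:sweep}
We have $|\Sigma_0|\le n_0$, and there is a ReLU network $\Psi$ with $P(\Psi)\lesssim Dn_0s^3\log M+D^2s\log M$ and the following property. Let $z\in\Sigma$, let $\theta:\Sigma_0\to\{0,\dots,M\}$, and let $A\in\R^{(D+1)\times d}$ satisfy $\N A_2\le1$. Then $\Psi(z,\theta)$ is an integer between two values that $\theta$ takes on
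\[
\{y\in\Sigma_0:\N{A^\top(y-z)}_2\le6dD\}.
\]
\end{lemma}
\begin{proof}
\textbf{1. The recursion.} We define $\theta^i:\Sigma_i\to\{0,\dots,M\}$, starting from $\theta^0=\theta$. For $i\ge1$, $y\in\Sigma_i$ and $v\in\CV$, we choose a point $y^v\in\Sigma_{i-1}$ as described below and set
\[
\theta^i(y)=\med\big(v\mapsto\theta^{i-1}(y^v)\big).
\]
If $y\in\Sigma_{i-1}$, take $y^v=y$. Otherwise $J=\{j\ge i:y_j>0\}$ has exactly $2d+2$ elements. Let $Ev\in\R^{D+1}$ have the entries $v_1,\dots,v_{2d+1},-\sum_kv_k$ on $J$ and zeros elsewhere. Let $t>0$ be maximal such that $p=y+tEv$ has nonnegative entries. Then $p_j=0$ for some $j\in J$. Also $t\le1$, because $\N{Ev}_\infty\ge M$ and all entries of $y$ and $p$ lie in $[0,M]$. Obtain $y^v$ from $p$ by rounding down all partial sums. This preserves nonnegativity, the total and all integer entries, and changes the other entries by less than $1$. Hence $y^v\in\Sigma_{i-1}$.

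\textbf{2. Correctness.} For $y\in\Sigma_i\setminus\Sigma_{i-1}$, choose $W\subset\ker(A^\top E)$ of dimension $d+1$. For $v\in\CV(W)$ and $w$ as in \eqref{eq:near},
\[
\N{A^\top(y^v-y)}_2\le\N{E(v-w)}_2+\N{y^v-p}_2\le2d+2+\sqrt{2d+2}\le6d .
\]
By Proposition \ref{prop:med} and induction, for every $y\in\Sigma_i$ the number $\theta^i(y)$ lies between two values that $\theta$ takes on $\{y'\in\Sigma_0:\N{A^\top(y'-y)}_2\le6di\}$. We put $\Psi(z,\theta)=\theta^{D-2d}(z)$.

\textbf{3. The network.} Each $y\in\Sigma_i$ has an address, consisting of a set $I\subset\{i+1,\dots,D+1\}$ of size $2d+1$ that contains all $j>i$ with $y_j>0$, and of the first $2d$ entries of $y$ on $I$. The last entry is determined by the total. There are at most $n_0$ addresses, and stage $i$ stores one value for each.

Fix an address at stage $i$ and a vertex $v$. The entries $y_i,\dots,y_{D+1}$ depend on $z$ only through the pair $(z_i,\,z_1+\dots+z_i)\in\{0,\dots,M\}^2$. We can therefore choose an address of $y^v$ at stage $i-1$ as a function $\pi$ of this pair. For pairs that give no valid point $y$, we choose $\pi$ arbitrarily. Then
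\[
\theta^{i-1}(y^v)=\sum_{a,b=0}^M\Big(\theta^{i-1}_{\pi(a,b)}-M|z_i-a|-M|z_1+\dots+z_i-b|\Big)_+ ,
\]
which costs $\lesssim M^2\le s$ parameters once the partial sum is available. Together with the median, each address costs $\lesssim s^3\log M$ parameters per stage. Carrying $z$ through all layers costs $\lesssim D^2s\log M$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:universal}}
1) Enlarge one covering cube by a factor $3$ about its center, and translate the result to $[0,3/(8D)]^D$. It then lies in the simplex $\{x\ge0:\sum_jx_j\le1/2\}$, whose diameter is less than $1$. The query points for this cube are $(y_1,\dots,y_D)/(2M)$ for $y\in\Sigma_0$, and they lie in the same simplex.

Let $x$ be in the enlarged cube and $\beta=1/(4D+2)$. For $l=0,\dots,2D$, put
\[
z^l_j=\st_\beta(2Mx_j+2\beta l)\quad(j\le D),\qquad z^l_{D+1}=M-\sum_{j\le D}z_j^l .
\]
For each $j$, at most one $l$ brings the argument to distance less than $\beta$ from $\Z$. So for at least $D+1$ values of $l$ all roundings are exact. For these, $z^l\in\Sigma$ because $\sum_{j\le D}z^l_j\le3M/4+D\le M$. Apply Lemma \ref{lem:sweep} to $A_x$ with a zero row appended. It shows that $\Psi(z^l,\theta)$ lies between the values of $\theta$ at two query points $y$ with
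\[
\N{A_x^\top(y-x)}_2\le\frac{6dD+\sqrt D}{2M}\le\eps .
\]
By \eqref{eq:basic} and Lemma \ref{lem:tools}, the function $M^{-1}\vote(\Psi(z^0,\theta),\dots,\Psi(z^{2D},\theta))$ satisfies \eqref{eq:oracle} on the enlarged cube.

We combine the cubes by part 4) of Lemma \ref{lem:tools}, taking $\Delta_j(x)$ to be $8D$ times the $\ell_1$-distance from $x$ to the $j$-th original cube. Since $\binom{D+1}{2d+1}\le(D+1)(eD/(2d))^{2d}$, we have $n_0\le D(CD^2/\eps)^{2d}$. Also $s\le(CD^2/\eps)^{2d}$. The stated bounds follow from $n\le\kappa'n_0$ and $P(\Theta)\lesssim\kappa'D(Dn_0s^3+D^2s)\log M$. All wiring is explicit, and the cocycle $\nu$ is found by linear algebra over $\F_2$.

2) Let $m=\lfloor n^{1/(2d)}\rfloor+1$ and $\delta=1/(2m)$, and divide $[0,1]^{2d}$ into $m^{2d}>n$ cubes of side $2\delta$. The interior of one cube misses the projections of all $y_i$ onto the first $2d$ coordinates. Let $(a,b)\in\R^d\times\R^d$ be its center and $x=(a,b,0)$. For $y=(a+u,b+v,w)$ define
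\[
f_0(y)=(\delta\wedge\N u_\infty)^\alpha,\qquad f_1(y)=\max\{\delta\wedge\N u_\infty,\ \delta-\N v_\infty\}^\alpha .
\]
Both functions lie in $\CH$. They agree if $\N u_\infty\ge\delta$ or $\N v_\infty\ge\delta$, and hence at all query points. We have $f_0=0$ on $\{u=0\}$ and $f_1=\delta^\alpha$ on $\{v=0\}$, so both defects vanish at $x$. For one of the two functions the error at $x$ is at least $\delta^\alpha/2\ge n^{-\alpha/(2d)}/8$. \qed

\section{Proof of Theorem \ref{thm:shallow}}
\label{sec:proofshallow}

In this section implicit constants depend on $D$, and $\eps$ is small in terms of $D$.

\subsection{The upper bound}

\textbf{1. A smooth decision tree.} Put $\lambda=\eps^{-1/D}$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{a\in\Z}\psi(\cdot-a)=1$. Each node of the tree is a function
\[
g=\prod_{i=1}^t\psi(\langle b_i,\cdot\rangle-a_i),\qquad b_i\in\R^D,\ a_i\in\Z,
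\]
and nodes that vanish on $\CA$ are discarded. The roots have $t=D$ and $b_i=\lambda e_i$, so there are $\lesssim\lambda^D$ of them. To a node we attach $\Gamma=\sum_ib_ib_i^\top$ and the norm $\N u_\Gamma=(u^\top\Gamma^{-1}u)^{1/2}\le\N u_2/\lambda$. By Cauchy--Schwarz,
\begin{equation}\label{eq:width}
|\langle u,x-z\rangle|\le2\sqrt t\,\N u_\Gamma\qquad\text{if }g(x),g(z)>0 .
\end{equation}

A node is a leaf if $f$ varies by at most $2\eps$ on $\CA\cap\{g>0\}$. Otherwise pick $z_1,z_2$ in this set with $|f(z_1)-f(z_2)|>2\eps$, and take a $\N\cdot_\Gamma$-orthonormal basis $(v_j)$ of $U=\im A_{z_1}+\im A_{z_2}$. The children are the functions $g\prod_j\psi(\langle\lambda v_j,\cdot\rangle-a'_j)$ with $a'_j\in\Z$. They sum to $g$ on $\CA$, and by \eqref{eq:width} there are $\lesssim(\lambda\sqrt t)^{2d}$ of them. Their matrix is $\Gamma'=\Gamma^{1/2}(I+\lambda^2Q)\Gamma^{1/2}$, where $Q$ is the orthoprojector onto $\Gamma^{-1/2}U$. So $\N\cdot_{\Gamma'}\le\N\cdot_\Gamma$ everywhere, and $\N\cdot_{\Gamma'}\le\N\cdot_\Gamma/\lambda$ on $U$.

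\textbf{2. The depth is less than $3dD$.} Up to this depth we have $t\lesssim1$. Let $x\in\CA$, and let $g$ be an inner node with $g(x)>0$. One $z\in\{z_1,z_2\}$ has $|f(x)-f(z)|>\eps$, so the discs of invariance at $x$ and $z$ are more than $\eps$ apart. Let $u$ be a unit vector that separates these convex sets by their distance, and let $u_x,u_z$ be its projections onto $\im A_x$ and $\im A_z$. Then
\[
\eps+\N{u-u_x}_2+\N{u-u_z}_2\le|\langle u,x-z\rangle|\lesssim\N u_\Gamma .
\]
It follows that $\N{u-u_x}_\Gamma+\N{u-u_z}_\Gamma\lesssim\N u_\Gamma/\lambda$. Since $u_z\in U$ and $\lambda$ is large, we obtain
\[
\N{u_x}_\Gamma\ge\tfrac12\N u_\Gamma,\qquad\N{u_x}_{\Gamma'}\lesssim\N u_\Gamma/\lambda,\qquad\N{u_x}_2\le1\lesssim\N u_\Gamma/\eps .
\]
Consider the quadratic form $q_\Gamma(w)=\N w_2^2+(\lambda/\eps)^2\N w_\Gamma^2$ on $\im A_x$. We have $q_{\Gamma'}\le q_\Gamma$, and the last display gives $q_{\Gamma'}(u_x)\lesssim\lambda^{-2}q_\Gamma(u_x)$. Therefore $\det q_{\Gamma'}\le\lambda^{-1}\det q_\Gamma$. The determinant is always at least $1$, and at a root it equals $(1+\eps^{-2})^d<\lambda^{3dD}$. So no node at depth $3dD$ is positive at $x$.

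\textbf{3. The network.} There are $\lesssim\lambda^{D+6d^2D}=\eps^{-1-6d^2}$ leaves, and they sum to $1$ on $\CA$. Choose $x_g\in\CA\cap\{g>0\}$ for each leaf. Then $\tilde f=\sum_gf(x_g)g$ is within $2\eps$ of $f$ on $\CA$. In every leaf, $\N{b_i}_2^2\le\N\Gamma_2\lesssim\lambda^{2+6dD}\le\eps^{-2-6d}$. The Fourier transform of a leaf is a convolution of boundedly many modulated copies of $\hat\psi$, pushed forward to the lines $\R b_i$. Hence
\[
V:=\int\N\xi_1^2\,\big|\widehat{\tilde f}(\xi)\big|\,d\xi\lesssim\eps^{-3-6d-6d^2}\le\eps^{-15d^2}.
\]
By \cite[Theorem 2]{KB}, an affine function plus $m$ ReLU neurons approximates $\tilde f$ uniformly on $[-1,1]^D$ with error $\lesssim V/\sqrt m$. Taking $m$ of order $\eps^{-32d^2}$ gives total error $3\eps$. It remains to replace $\eps$ by $\eps/3$. \qed

\subsection{The lower bound}

Let $k=\lceil d/2\rceil$. Ignoring surplus coordinates, we may assume $D=k^2$ and write $x=(x_{ij})_{i,j\le k}$.

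\textbf{1. The target.} For an odd prime $p$, let $E$ be the union of the sets $[a/p,(a+1)/p]+\Z$ over the nonzero squares $a$ modulo $p$. For a small constant $\vartheta=\vartheta(D)$, put
\[
h(t)=\relu{1-p\dist(t,E)/\vartheta},\qquad F(x)=\max_i\min_jh(x_{ij}).
\]
The function $F$ is $\Z^D$-periodic and $(p/\vartheta)$-Lipschitz. Its value is unchanged if we fix a maximizing row and one minimizing entry in every other row. It is thus constant on an affine subspace of codimension $2k-1\le d$ through every point.

Let $F_0$ be defined like $F$, with $1_E$ in place of $h$. Then $F_0=1-\prod_i(1-\prod_j1_E(x_{ij}))$, so $|\hat F_0(\xi)|=\prod_{i,j}|\hat1_E(\xi_{ij})|$ if no entry of $\xi\in\Z^D$ vanishes. Quadratic Gauss sums have modulus $\sqrt p$, so for $1\le\ell<p/2$,
\[
|\hat1_E(\ell)|\ge\frac{\sqrt p-1}2\cdot\frac{\sin(\pi\ell/p)}{\pi\ell}\ge\frac1{8\sqrt p}.
\]
Moreover $\N{F-F_0}^2_{L^2([0,1]^D)}\le2D\vartheta$. For small $\vartheta$, Parseval's identity shows that $|\hat F(\xi)|\ge\frac12(64p)^{-D/2}$ for at least half of all $\xi\in\{1,\dots,(p-1)/2\}^D$. By the pigeonhole principle, a set $\Xi$ of $\gtrsim p^{D-2}$ of these frequencies lies on one sphere $\N\xi_2=R$, where $1\le R\le p\sqrt D$.

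\textbf{2. A rank argument.} Let $N=\lceil2R^2D\log p\rceil$ and $e_\xi=(\xi/R)^{\otimes N}$. For distinct $\xi,\xi'\in\Xi$,
\[
0\le\langle e_\xi,e_{\xi'}\rangle\le\big(1-1/(2R^2)\big)^N\le p^{-D}.
\]
The Gram matrix of these unit vectors therefore has norm at most $2$. Let $\Psi=\sum_{l\le m}g_l(\langle w_l,\cdot\rangle)$, and let $\Pi$ be the orthoprojector onto the orthogonal complement of the tensors $w_l^{\otimes N}$. Since $I-\Pi$ has rank at most $m$,
\begin{equation}\label{eq:rank}
\sum_{\xi\in\Xi}\N{\Pi e_\xi}_2^2\ge|\Xi|-2m .
\end{equation}

Fix a nonzero smooth radial function with compact support. By dilating and scaling it, we obtain a function $\varphi$ supported in a ball of radius $\lesssim1/R$ such that $2\pi\N\xi_2|\hat\varphi(\xi)|\le1$ for all $\xi$, with equality for $\N\xi_2=R$. The tensor-valued operator $\mathcal Tg=\nabla^N(\varphi^{*N}*g)$ has Fourier multiplier $(2\pi i\hat\varphi(\xi))^N\xi^{\otimes N}$, so its norm on $L^2(\R^D)$ is at most $1$. Its kernel is supported in a ball of integer radius $T\lesssim p\log p$. It maps a ridge function with direction $w$ to a scalar function times $w^{\otimes N}$, and so $\Pi\mathcal T\Psi=0$.

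Suppose that $|F-\Psi|\le\eta$ on $[0,3T]^D$. On $[T,2T]^D$ we have $\Pi\mathcal TF=\Pi\mathcal T\big((F-\Psi)1_{[0,3T]^D}\big)$. Parseval's identity for the periodic function $\Pi\mathcal TF$ gives
\[
T^D\sum_{\xi\in\Xi}|\hat F(\xi)|^2\,\N{\Pi e_\xi}_2^2\le(3T)^D\eta^2 .
\]
If $m\le|\Xi|/4$, then \eqref{eq:rank} forces $\eta\gtrsim1/p$.

\textbf{3. Rescaling.} The function $f(x)=\vartheta F(3Tx)/(3Tp)$ belongs to $\CH$ and has the required invariance. On $[0,1]^D$ it has distance $\gtrsim1/(p^3\log p)$ from every sum of at most $|\Xi|/4$ ridge functions. For a prime $p\in[\eps^{-1/4},2\eps^{-1/4}]$ this distance exceeds $\eps$. Accuracy $\eps$ therefore requires $m\gtrsim\eps^{-(k^2-2)/4}\ge\eps^{-(d^2-8)/16}$. \qed

\section{Conclusion and future directions}
\label{sec:concl}

Invariance along flat discs of codimension $d$ is enough for approximation with an exponent that does not involve the ambient dimension. The exponent is of order $d$ for deep networks and of order $d^2$ for shallow ones. The discs need no common geometric origin, and with point queries they need not be known.

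Several questions remain. We have not found the best constant in the exponent of Theorem \ref{thm:deep}, and we do not know whether a depth independent of $\eps$ allows an exponent of order $d$. Our arguments do not use smoothness beyond $\alpha=1$. It would also be useful to combine the linear factor $D$ in Theorem \ref{thm:deep} with the universality of Theorem \ref{thm:universal}. Finally, our networks are constructed by hand, and the results do not say whether gradient descent finds comparable ones.

\appendix
\section{Appendix: curved discs}

We prove part 2 of Remark \ref{rem:needed}. Fix $R\ge1$ and let $\eps$ be small. On the sphere of radius $2R$ about the origin, choose points $x_1,\dots,x_m$ in a cap of diameter $1/32$, at mutual distance at least $\sqrt{8R\eps}$. This is possible with $m\ge c_{D,R}\,\eps^{-(D-1)/2}$. Let $H_i$ be the tangent hyperplane at $x_i$, and let $S_j$ be the sphere of radius $R$ about $x_j/2$, which passes through $x_j$. For $i\ne j$,
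\[
\dist(H_i,S_j)=R-\frac{\langle x_i,x_j\rangle}{4R}=\frac{\N{x_i-x_j}_2^2}{8R}\ge\eps .
\]
For any $J\subset\{1,\dots,m\}$, the $1$-Lipschitz function $\eps\wedge\dist(\cdot,\bigcup_{j\in J}S_j)$ therefore vanishes on $S_j$ for $j\in J$ and equals $\eps$ on $H_i$ for $i\notin J$. An architecture that approximates all these functions to accuracy $\eps/3$ shatters the $m$ points. The bound $PL\log P$ on the VC dimension \cite{BHLM} then gives $P^2\log P\gtrsim m$.

\end{document}
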